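\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\br}[1]{\left\langle #1\right\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\tp}{\tilde p}
\newcommand{\htheta}{\hat\theta}

\begin{document}
\title{Asymptotic Efficiency of Empirically Localized Bregman Estimators
via an Exact Linear Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unnormalized discrete model can be fitted without its normalization
constant by minimizing a deformed Bregman divergence between two empirically
localized models. Takenouchi derived the asymptotic variance of this
estimator, and a condition for its efficiency, by a long second-order
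expansion. In this paper, we replace the expansion by an exact identity with
a three-line proof. The identity is linear in the estimation error, so that
the asymptotic distribution follows from the limits of its coefficients. No
Hessian is computed and no Taylor remainder appears. The same proof applies
to finite sample spaces and, under explicit growth conditions, to countably
infinite ones. We show that the conditions on the tail of the distribution
and on the deformation cannot be dropped.
\end{abstract}

\begin{center}{\bf Keywords}\end{center}
Empirical localization, Estimating equation, Asymptotic efficiency

\section{Introduction}
The likelihood of a discrete model contains a sum over the whole sample
space, which is out of reach for models such as large Boltzmann machines.
Contrastive divergence \cite{hinton} and noise contrastive estimation
\cite{nce} avoid this sum by sampling, and ratio matching \cite{hyv} avoids
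it by comparing neighboring states. These methods generally lose statistical
efficiency. Empirical localization \cite{tk} multiplies a power of the model
by a power of the empirical distribution, so that only observed states enter
any sum. Combined with a homogeneous divergence, it gives an efficient
estimator.

Takenouchi \cite{t} recently combined empirical localization with the Bregman
divergence of a convex function $U$, deformed by a monotone function $f$. The
main result of that paper (Lemma~1 and Theorem~1) is that the estimator is
asymptotically normal, with a variance determined by
$\xi(z)=U''(f(z))f'(z)^2z$, and is efficient when $\xi=1$. The proof computes
two second derivatives of the risk function over several pages. Most of the
terms cancel. Convergence of the estimator is taken for granted, and the
remainders are not estimated.

In this paper, we use two facts about the localized models: both sum to one,
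and the logarithm of their ratio is, up to an additive constant, a multiple
of the log-residual of the model. The first fact removes the constant in the
second. Our contributions are the following.
\begin{itemize}
\item \textbf{An exact equation:} For every sample size, the estimator solves
a weighted linear equation in the log-residuals (Lemma~\ref{lem}).
\item \textbf{A short proof:} The asymptotic variance for general $U$, $f$
and all localization ratios, and hence the efficiency, are read off from this
equation (Theorem~\ref{thm}). We use one derivative of the model, and we
prove consistency. The only limit theorems quoted are the law of large
numbers, the central limit theorem and Slutsky's lemma.
\item \textbf{The range of validity:} No growth conditions are stated in
\cite{t}, and none is needed on a finite space. On an infinite space the
result is false without them (Proposition~\ref{prop.sharp}). Ours hold for
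all the infinite models and all the efficient and robust divergences given as
examples in \cite{t}.
\end{itemize}

Section~2 fixes the notation and assumptions, and Section~3 gives the proof.
Section~4 compares it with earlier work, and Section~5 concludes. Appendix~A
supplies dominated convergence for infinite spaces. Appendix~B contains the
counterexamples and is not used in the proof.

\section{Divergence, localization and assumptions}
This section recalls the objects introduced in \cite{tk,t}.

\subsection{Setup}
Let $\X$ be a finite or countable set with at least two points, and write
$\br{F}=\sum_{x\in\X}F(x)$. For $\theta$ in an open set
$\Theta\subset\mathbb{R}^m$, let $q_\theta=\exp(\psi_\theta)$ and
$Z_\theta=\br{q_\theta}<\infty$. We assume that the model $q_\theta/Z_\theta$
is identifiable and that the gradient $\psi'_\theta(x)$ with respect to
$\theta$ is continuous in $\theta$.

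The examples $x_1,\dots,x_n$ are drawn independently from
$p=q_{\theta_0}/Z_{\theta_0}$. Their empirical distribution is $\tp$, and its
support is $\Z$. A function defined only on $\Z$ is extended by zero. Limits
of random quantities are in probability unless stated otherwise, and we
freely discard events whose probability tends to zero, such as $|\Z|=1$.

\subsection{Risk function}
Let $f$ be strictly monotone on $(0,1)$, and let $U$ be strictly convex and
differentiable on the range of $f$. We assume that $f$ and $g=U'\circ f$ are
continuously differentiable. Put
\[
 \Phi(y,z)=U(f(z))-U(f(y))-g(y)\{f(z)-f(y)\},\qquad \xi(z)=zf'(z)g'(z).
\]
This is the function $\xi$ of the introduction whenever $U''$ exists. We have
\begin{equation}\label{partials}
 \partial_y\Phi=-g'(y)\{f(z)-f(y)\},\qquad
 \partial_z\Phi=f'(z)\{g(z)-g(y)\}.
\end{equation}
Thus $\Phi$ is zero on the diagonal and positive elsewhere, and it grows as
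either argument moves away from the other.

\begin{definition}
Fix distinct nonzero real numbers $\alpha,\alpha'$. The two empirically
localized models are the probability distributions on $\Z$ given by
\[
 a_\theta=\frac{\tp^{\alpha}q_\theta^{1-\alpha}}
               {\br{\tp^{\alpha}q_\theta^{1-\alpha}}},\qquad
 b_\theta=\frac{\tp^{\alpha'}q_\theta^{1-\alpha'}}
               {\langle\tp^{\alpha'}q_\theta^{1-\alpha'}\rangle}.
\]
The risk function is their deformed Bregman divergence
$D_n(\theta)=\br{\Phi(a_\theta,b_\theta)}$.
\end{definition}
We usually omit the subscript $\theta$. By the definition,
\begin{equation}\label{logratio}
 \log(b/a)=(\alpha'-\alpha)(\log\tp-\psi_\theta)+\mathrm{const}
 \quad\text{on }\Z,
\end{equation}
where the constant does not depend on $x$. The gradients in $\theta$ are
\begin{equation}\label{grad}
 \nabla a=(1-\alpha)\,a\,(\psi'_\theta-\br{a\psi'_\theta}),\qquad
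 \nabla b=(1-\alpha')\,b\,(\psi'_\theta-\br{b\psi'_\theta}).
\end{equation}

\subsection{Conditions for infinite spaces}
When $\X$ is infinite, and only then, we also assume the following.
\begin{itemize}
\item[(C1)] $\br{p^\delta}<\infty$ for every $\delta>0$.
\item[(C2)] There is a constant $C$ such that
$|\psi'_\theta(x)|\le C\log(e/p(x))$ for all $x$ and all $\theta$ near
$\theta_0$.
\item[(C3)] $f'(z)=O(z^{-\beta})$ and $g'(z)=O(z^{-\beta'})$ as $z\to0$, for
some real $\beta,\beta'$ with $\beta+\beta'<3/2$.
\end{itemize}

\begin{example}
Consider a smoothly parameterized exponential family with sufficient
statistic $\phi$, whose true natural parameter is an interior point of the
natural parameter space. Then $M=\langle pe^{\epsilon|\phi|}\rangle$ is
finite for some $\epsilon>0$. Hence $|\phi|\le\epsilon^{-1}\log(M/p)$, and
(C2) is automatic. The Poisson, geometric and lattice Gaussian models are of
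this kind. They satisfy (C1) because $p(x)$ decays at least exponentially in
$|x|$.
\end{example}

\section{The estimator and its statistical properties}
Let $K\subset\Theta$ be a compact neighborhood of $\theta_0$. The estimator
$\htheta$ is any measurable minimizer of $D_n$ over $K$.

\begin{remark}
Some restriction of the parameter is needed even when $\X$ is finite. Take
$\psi_\theta=\theta^\top\phi$, the KL-divergence and $\alpha,\alpha'<1$. If
$\theta_1^\top\phi$ has a unique maximizer on $\Z$, both localized models
concentrate there exponentially fast along the ray $t\theta_1$, and
$D_n(t\theta_1)\to0$ as $t\to\infty$. So $D_n$ has no minimizer over
$\mathbb{R}^m$ unless some $q_\theta$ is proportional to $\tp$ on $\Z$.
\end{remark}

The proofs below take limits term by term inside $\br{\cdot}$. This needs no
comment when $\X$ is finite. For infinite $\X$, each such step is justified
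in Appendix~A.

\subsection{Consistency}
\begin{proposition}\label{prop.cons}
We have $\htheta\to\theta_0$ in each of the following cases:
{\rm(i)} $\X$ is finite;
{\rm(ii)} $\alpha$ or $\alpha'$ lies in $(0,1]$, and $Z_\theta$ is bounded on
$K$;
{\rm(iii)} $K$ is sufficiently small.
\end{proposition}
\begin{proof}
Since $a_{\theta_0},b_{\theta_0}\to p$, we have
$D_n(\htheta)\le D_n(\theta_0)\to0$. So at $\theta=\htheta$,
$\Phi(a(x),b(x))\to0$ for each $x$.

The denominator of at least one of $a,b$ is $O_P(1)$, uniformly on $K$. This
is clear in case (i), follows from H\"older's inequality in case (ii), and is
shown in Appendix~A in case (iii). At each $x$, that localized model is
therefore bounded away from $0$ in probability, and hence also from $1$. The
shape of $\Phi$ noted after \eqref{partials} then forces $b(x)/a(x)\to1$.

By \eqref{logratio}, every difference $\psi_{\htheta}(x)-\psi_{\htheta}(y)$
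converges to its value at $\theta_0$. The family of these differences is a
continuous injective function of $\theta$ on the compact set $K$, so
$\htheta\to\theta_0$.
\end{proof}
In particular, $\htheta$ is an interior point of $K$, and
$\nabla D_n(\htheta)=0$, with probability tending to one.

\subsection{An exact linear equation}
We write $F[y,z]=\{F(z)-F(y)\}/(z-y)$ for a divided difference, with
$F[y,y]=F'(y)$. It equals $F'$ at some point between $y$ and $z$. On $\Z$,
define
\[
 w=\frac{g[a,b]f'(b)\nabla b-f[a,b]g'(a)\nabla a}{\alpha-\alpha'},\qquad
 L=\frac1{\log[a,b]},\qquad
 \zeta_n=w-\frac{\br{Lw}}{\br{L}}.
\]
Here $L$ is the logarithmic mean of $a$ and $b$. It lies between them and
satisfies $b-a=L\log(b/a)$.

\begin{lemma}\label{lem}
If $\nabla D_n(\theta)=0$, then
\begin{equation}\label{exact}
 \br{L\zeta_n\,(\psi_\theta-\psi_{\theta_0})}=\br{L\zeta_n\log(\tp/p)}.
\end{equation}
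\end{lemma}
\begin{proof}
By \eqref{partials}, $\nabla D_n=(\alpha-\alpha')\br{w(b-a)}$. Since
$\br{b-a}=0$,
\[
 0=\br{w(b-a)}=\br{\zeta_n(b-a)}=\br{L\zeta_n\log(b/a)}.
\]
Insert \eqref{logratio} and use $\log p=\psi_{\theta_0}+\mathrm{const}$. The
constants drop out because $\br{L\zeta_n}=0$.
\end{proof}

\subsection{Asymptotic distribution and efficiency}
Let $s=\psi'_{\theta_0}-\br{p\psi'_{\theta_0}}$ be the score. As in \cite{t},
put
\[
 \zeta=\xi(p)s-\br{p\,\xi(p)s},\qquad
 H=\br{p\,\xi(p)ss^\top},\qquad J=\br{p\,\zeta\zeta^\top}.
\]

\begin{theorem}\label{thm}
Suppose that $H$ is nonsingular. Let $\htheta$ be the estimator of
Proposition~\ref{prop.cons}, or any other consistent estimator that satisfies
$\nabla D_n(\htheta)=0$ with probability tending to one. Then
\begin{equation}\label{limit}
 \sqrt n(\htheta-\theta_0)
 =H^{-1}\frac1{\sqrt n}\sum_{i=1}^n\zeta(x_i)+o_P(1)
 \ \xrightarrow{\ d\ }\ N(0,H^{-1}JH^{-1}).
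\end{equation}
If $\xi=1$, the asymptotic variance is the inverse of the Fisher information
$\br{p\,ss^\top}$, so $\htheta$ is asymptotically efficient.
\end{theorem}
\begin{proof}
Put $v=\int_0^1\psi'_{\theta_0+t(\htheta-\theta_0)}\,dt$. Then
$\psi_{\htheta}-\psi_{\theta_0}=v^\top(\htheta-\theta_0)$ and
$\log(\tp/p)=\log[p,\tp]\,(\tp-p)$, so \eqref{exact} at $\theta=\htheta$ reads
\begin{equation}\label{linear}
 \br{L\zeta_nv^\top}\sqrt n(\htheta-\theta_0)=\br{\eta_n\sqrt n(\tp-p)},
 \qquad \eta_n=L\zeta_n\log[p,\tp].
\end{equation}

We take the limits of the coefficients. At each $x$, we have
$\tp,a,b,L\to p$. By \eqref{grad}, $\nabla a\to(1-\alpha)ps$ and
$\nabla b\to(1-\alpha')ps$. Therefore
\[
 w\to f'(p)g'(p)\,ps=\xi(p)s,\qquad \zeta_n\to\zeta,\qquad \eta_n\to\zeta.
\]
Since $\br{p\zeta}=\br{ps}=0$, the matrix in \eqref{linear} converges to
$\br{p\,\zeta(\psi'_{\theta_0})^\top}=\br{p\,\zeta s^\top}=H$. Since
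$\sqrt n(\tp-p)=O_P(1)$ at each $x$, we have
$\br{(\eta_n-\zeta)\sqrt n(\tp-p)}\to0$. The right side of \eqref{linear} is
thus $n^{-1/2}\sum_i\zeta(x_i)+o_P(1)$. The central limit theorem and
Slutsky's lemma give \eqref{limit}.

If $\xi=1$, then $\zeta=s$ and $H=J=\br{p\,ss^\top}$.
\end{proof}

\begin{example}
The efficient divergences listed in \cite{t} are as follows, up to affine
changes of $f$ and $g$. Each satisfies (C3), with $\beta+\beta'=1$.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Divergence & $f(z)$ & $g(z)$ & $(\beta,\beta')$\\ \hline
KL & $\log z$ & $z$ & $(1,0)$\\
Power type (Hellinger: $\lambda=1/2$) & $z^{\lambda}$ & $z^{1-\lambda}$
 & $(1-\lambda,\lambda)$\\
Deformed Itakura--Saito & $-e^{\pm2\sqrt z}$ & $e^{\mp2\sqrt z}$
 & $(1/2,1/2)$\\ \hline
\end{tabular}
\end{center}
The two robust divergences of \cite{t}, for which $\xi(z)=z(1-z)$, satisfy
(C3) with $\beta=\beta'=0$.
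\end{example}

\subsection{Necessity of the growth conditions}
Conditions (C1) and (C3) are not artifacts of our method. Let $p$ be any
positive distribution on an infinite $\X$, fix $x_0\in\X$, and consider
\begin{equation}\label{tilt}
 q_\theta(x)=p(x)\exp(\theta\,\mathbf 1\{x=x_0\}),\qquad
 \theta_0=0,\qquad \alpha=1.
\end{equation}
This exponential family has a bounded score and positive Fisher information.
Let $K=[-\rho,\rho]$, with any $\rho>0$.

\begin{proposition}\label{prop.sharp}
In the model \eqref{tilt}, $\xi=1$ but $\htheta$ is inconsistent in both of
the following cases.
\begin{itemize}
\item[\rm(a)] $p$ is any distribution violating {\rm(C1)}, the divergence is
KL, and $\alpha'$ is sufficiently large.
\item[\rm(b)] $p(x)=2^{-x}$ on $\{1,2,\dots\}$, $x_0=1$, $\alpha'=1/2$,
$f'(z)=e^{-1/z}$ and $g'(z)=e^{1/z}/z$, with $U'=g\circ f^{-1}$.
\end{itemize}
\end{proposition}
\begin{proof}
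The two verifications are in Appendix~B.
\end{proof}
Only (C1) fails in case (a), and only (C3) fails in case (b). By (a), (C1) is
the weakest condition on $p$ under which the result can hold for all regular
models and all $\alpha,\alpha'$.

\section{Related works}
\subsection{Relation with \cite{t}, \cite{tk} and \cite{u}}
The estimator, the variance formula and the condition $\xi=1$ are due to
Takenouchi \cite{t}, whose Appendix~A is the only earlier proof we know. That
proof differentiates $\nabla D_n$ once in $\theta$ and once in the direction
$\tp-p$. This produces terms containing $U'''$, $f''$ and $\psi''_\theta$,
none of which survives in the answer. Lemma~\ref{lem} factors $\nabla D_n$
instead of differentiating it, so these terms never arise.

Efficiency under empirical localization was first obtained by Takenouchi and
Kanamori \cite{tk}, for homogeneous divergences. Uehara, Kanamori, Takenouchi
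and Matsuda \cite{u} extended it to a class of density-ratio matching
estimators. They assume a twice differentiable model and use the theory of
Z-estimators with an infinite-dimensional nuisance parameter.

\subsection{Relation with minimum divergence estimation}
Efficiency of minimum distance estimators on a finite space is classical; see
Taylor \cite{taylor}, and Birch \cite{birch} for a treatment of the
multinomial likelihood under minimal smoothness. Countable spaces were
treated by Simpson \cite{simpson} and Lindsay \cite{lindsay}. From that line
of work we borrow the idea of dominating $\sqrt n(\tp-p)$ in mean by
$\sqrt p$. A recent result in the same tradition \cite{roy} assumes three
derivatives of the model. These works compare $\tp$ with the normalized
model, whereas both arguments of $D_n$ depend on the data and on the
parameter.

\subsection{Relation with regression and information geometry}
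Equation \eqref{exact} can be viewed as a weighted regression of $\log\tp$ on
$\psi_\theta$ with a free intercept. Regression on transformed frequencies
\cite{taylor}, removal of an intercept by centering, and linearization by the
mean value theorem are standard devices. Our observation is that the
stationarity condition of $D_n$ has this form exactly.

The pair $(f,g)$ is the $(\rho,\tau)$ representation of Zhang \cite{zhang}.
The associated metric has weight $f'(p)g'(p)$, so $\xi=1$ says that it is the
Fisher metric.

\section{Conclusions}
The stationarity condition of the empirically localized Bregman estimator is
an exact linear equation in the log-residuals, with weights converging to
$p\zeta$. Its asymptotic normality and efficiency follow directly. On an
infinite space, the tail condition (C1) is sharp for a statement that covers
all localization ratios. We have not determined the weakest tail condition
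for a fixed divergence and a fixed pair $\alpha,\alpha'$.

\appendix
\section*{Appendix A: Termwise limits on an infinite space}
For random functions $F_n$ on $\X$, write $F_n\lesssim p^c$ if
\[
 \sup_x\,p(x)^{\delta-c}|F_n(x)|=O_P(1)\qquad\text{for every }\delta>0.
\]
Such bounds can be multiplied, raised to positive powers, and added (keeping
the smaller exponent). We use dominated convergence in the following form,
where $F$ is nonrandom:
\begin{equation}\label{dc}
 F_n\lesssim p^c\text{ with }c>0,\quad F_n(x)\to F(x)\text{ for each }x
 \quad\Longrightarrow\quad\br{F_n}\to\br F.
\end{equation}
Indeed, for large $M$, both $|F_n|$ and $|F|$ are bounded by $Mp^{c/2}$
outside an event of arbitrarily small probability. This bound is summable by
(C1), which reduces \eqref{dc} to a finite sum. It remains to check that
every summand in Section~3 has a positive exponent. We evaluate $a,b$ at an
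arbitrary sequence $\theta=\theta_n\to\theta_0$.
Proposition~\ref{prop.cons} uses $\theta_n=\theta_0$, and Theorem~\ref{thm}
uses $\theta_n=\htheta$.

\paragraph{The empirical distribution.}
If $E|F_n(x)|\le2$ for all $n$ and $x$, then
$E\br{p^\delta|F_n|}\le2\br{p^\delta}$, so $F_n\lesssim1$ by Markov's
inequality. This gives
\[
 \tp/p\lesssim1,\qquad p/\tp\lesssim1\ \text{ on }\Z,\qquad
 \sqrt n(\tp-p)/\sqrt p\lesssim1.
\]
For the middle bound, the binomial count $N=n\tp(x)$ satisfies
$E[N^{-1};N\ge1]\le2E[(N+1)^{-1}]\le2/\{(n+1)p(x)\}$.

\paragraph{The localized models.}
By (C2), $\psi'_\theta\lesssim1$, $v\lesssim1$ and
$(q_\theta/q_{\theta_0})^{\pm1}\le(e/p)^{C|\theta-\theta_0|}\lesssim1$.
On $\Z$, write
\[
 a=\frac{pR}{\br{pR}},\qquad
 R=(\tp/p)^\alpha(q_\theta/q_{\theta_0})^{1-\alpha}.
\]
Then $R^{\pm1}\lesssim1$ and $R\to1$ pointwise, so $\br{pR}\to1$ by
\eqref{dc}. Hence $a\to p$ pointwise, and $a^c\lesssim p^c$ for every real
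$c$. The same holds for $b$, and for every function lying between two of
$a,b,\tp,p$. In particular, $a\psi'_\theta$, $b\psi'_\theta$, $\nabla a$,
$\nabla b$ and $L$ are $\lesssim p$, and $\log[p,\tp]\lesssim p^{-1}$.

For Proposition~\ref{prop.cons}(iii), let $K$ lie in a ball around $\theta_0$
on which (C2) holds and $C|1-\alpha||\theta-\theta_0|\le1/2$. Then
$\sup_{\theta\in K}pR\le(\tp/p)^\alpha\sqrt{ep}\lesssim p^{1/2}$. So the
denominator
$\br{\tp^\alpha q_\theta^{1-\alpha}}=Z_{\theta_0}^{1-\alpha}\br{pR}$ is
$O_P(1)$ uniformly on $K$.

\paragraph{The weights.}
Increasing $\beta$ if necessary, let $\gamma=\beta+\beta'-1\in[0,1/2)$. The
distributions $a,b$ converge to $p>0$ at two fixed points, so their maxima
stay away from $1$. Thus (C3) and the mean value theorem give
$f'(b),f[a,b]\lesssim p^{-\beta}$ and $g'(a),g[a,b]\lesssim p^{-\beta'}$.
It follows that $w,\zeta_n,\eta_n\lesssim p^{-\gamma}$, and likewise
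$\xi(p)s,\zeta\lesssim p^{-\gamma}$. Consequently,
\begin{gather*}
 Lw\lesssim p^{1-\gamma},\qquad L\zeta_nv^\top\lesssim p^{1-\gamma},\qquad
 (\eta_n-\zeta)\sqrt n(\tp-p)\lesssim p^{1/2-\gamma},\\
 \Phi(a,b)\le\Phi(a,b)+\Phi(b,a)=f[a,b]\,g[a,b]\,(b-a)^2
 \lesssim p^{1-\gamma}.
\end{gather*}
All these exponents are positive, so \eqref{dc} applies. Finally,
$p|\zeta|^2\lesssim p^{1-2\gamma}$, so $J$ is finite.\qed

\section*{Appendix B: Proof of Proposition \ref{prop.sharp}}
In both cases $a=\tp$ and
$\nabla b=(1-\alpha')\,b\,(\mathbf 1\{x=x_0\}-b(x_0))$.

\paragraph{Case (a).}
Take $\delta\in(0,1)$ with $\br{p^\delta}=\infty$, and let
$\alpha'>2/\delta$. There are arbitrarily small $t>0$ with
\[
 \sum_{x:\,p(x)\le t}p(x)\ge t^{1-\delta/2}.
\]
Otherwise, for all large $j$, the points with $2^{-j-1}<p(x)\le2^{-j}$ would
contribute at most $2^{1-j\delta/2}$ to $\br{p^\delta}$, and the sum would
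converge.

Let $t\to0$ along such values, and put $n=\lceil t^{\delta/2-1}\rceil$. With
probability at least $1-1/e$, the sample contains a point $x\ne x_0$ with
$p(x)\le t$. On this event the denominator of $b$ is at least
\[
 n^{-\alpha'}t^{1-\alpha'}\ge2^{-\alpha'}t^{1-\alpha'\delta/2}\to\infty,
\]
so $b(x_0)\to0$ uniformly on $K$. For the KL-divergence,
$D_n'(\theta)=(\alpha'-1)\{\tp(x_0)-b(x_0)\}$, and $\tp(x_0)\to p(x_0)>0$.
Hence, with probability bounded away from zero along this sequence, $D_n$ is
strictly increasing on $K$ and $\htheta=-\rho$.

\paragraph{Case (b).}
By \eqref{partials}, $2D_n'=S(1)-b(1)\br S$, where on $\Z$
\[
 S=bf'(b)\{g(b)-g(a)\}=\int_a^b\frac bz\,e^{1/z-1/b}\,dz.
\]
We have $S\ge-a$, because the integrand is positive, and is at most $1$ when
$b<a$. Suppose that $\htheta\to0$. At $\theta=\htheta$, we then have
$a(1),b(1)\to1/2$, by the part of Appendix~A that does not use (C3). So
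$S(1)\to0$, and stationarity gives $\br S\to0$.

For large $n$, choose $y_n\ne1$ with $9\le np(y_n)<18$. The probability that
$y_n$ is observed exactly once is bounded away from zero. On this event
$a(y_n)=1/n$. The Cauchy--Schwarz inequality and $Z_{\htheta}\to1$ give
$b(y_n)\ge3/(nZ_{\htheta}^{1/2})\ge2/n$. Integrating only over
$[1/n,4/(3n)]$, we find $S(y_n)\ge e^{n/4}/(3n)$. Therefore
$\br S\ge e^{n/4}/(3n)-1$, which contradicts $\br S\to0$.\qed

\end{document}
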